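\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[inline]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\def\MM{\mathbb{M}}
\def\MG{\mathbb{M}_{AP}}
\def\EE{\mathbb{E}}

\title{On the Cost of Ties for Group Strategyproof\\ Vertex-Weighted Bipartite $b$-Matching Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Maximum Vertex-weighted $b$-Matching (MVbM) problem when task values are public and each agent may hide some or all of its edges. Auricchio and Zhang showed that a greedy $2$-approximation is group strategyproof, in the strong sense, if the values are distinct, and that a single tie destroys this property. We ask how much welfare must be given up to restore it. Suppose that at most $k$ tasks share a value. We give a lottery over deterministic group strategyproof mechanisms whose approximation ratio is at most $\lceil 2\sqrt{k}\rceil$. Our main result is that every such lottery has ratio at least $\sqrt{k}/9$ once the number of agents is sufficiently large in terms of $k$. This holds already for unit capacities and equal values. The optimal ratio for lotteries is therefore $\Theta(\sqrt{k})$. The optimal deterministic ratio lies between $\sqrt{k}/9$ and $k+1$, so no deterministic group strategyproof mechanism has a constant ratio, even for unweighted bipartite matching.
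\end{abstract}

\section{Introduction}

A university preparing for a research assessment has to attribute each publication it submits to one of its authors, and only a few publications can be attributed to the same person. The university cares about the total score, while every researcher cares about the score of their own share and can keep quiet about some of their papers. Scores usually come from a short scale, so many papers are tied. A researcher with two equally rated papers loses nothing by disclosing only one of them, and may choose which one so as to do a colleague a favor. Can the university rule out such favors and still submit a good portfolio?

Auricchio and Zhang \cite{AZ} model this situation as a Maximum Vertex-weighted $b$-Matching (MVbM) problem in which task values are public and edges are private; see also \cite{AMZ}. They call a mechanism group strategyproof if no coalition can hide edges so that one member gains and none loses. This is often called \emph{strong} group strategyproofness, and it is the notion we use throughout. Their greedy mechanism $\MG$ has approximation ratio $2$, which is the best possible for deterministic truthful mechanisms. It is group strategyproof when the values are distinct, but not when two tasks are tied \cite[Theorem~4 and Example~1]{AZ}. Since an arbitrarily small perturbation removes all ties, one might expect that a better tie-breaking rule solves the problem at a small cost. We show that the cost is unbounded and, for lotteries over group strategyproof mechanisms, we determine its order.

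\paragraph*{Group strategyproofness and indifferences.}
The model with public values and private edges goes back to Dughmi and Ghosh \cite{DG}. Positive results on coalitions in the presence of ties mostly concern the \emph{weak} notion, which only excludes deviations that benefit every member strictly. Colini-Baldeschi et al.\ \cite{CKST} obtain constant ratios under this notion, both for deterministic mechanisms and for lotteries over them. Barman and Verma \cite{BV} show that it is compatible with efficiency for matroid-rank valuations. The strong notion is attainable in housing markets when tied objects are interchangeable for everybody \cite{ST}. That is not the case here, since tied tasks may have different neighbors.

The closest result to ours is due to Bogomolnaia and Moulin \cite{BM}: with unit demands and dichotomous preferences, no deterministic mechanism is both efficient and strongly group strategyproof (see also \cite[Appendix~G]{BEF}). Ehlers \cite{Ehlers} proves a similar incompatibility for house allocation with arbitrary indifferences, and Caragiannis et al.\ \cite{CLMP} prove an impossibility for the strong notion in committee voting. The results on allocation exclude exact efficiency. To our knowledge, they have not been extended to exclude a constant approximation ratio.

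\begin{table}[t]
\centering
\caption{Bounds on the best approximation ratio when at most $k$ tasks share a value. GSP stands for (strongly) group strategyproof. The starred bounds require sufficiently many agents, who are allowed to hide all their edges.}
\label{tab}
\medskip
\begin{tabular}{l|c|c}
\toprule
 & Lower bound & Upper bound\\
\midrule
Deterministic GSP, $k=1$ \cite{AZ} & $2$ & $2$\\
Deterministic GSP & $\sqrt{k}/9\ ^*$ & $k+1$\\
Lotteries over deterministic GSP mechanisms & $\sqrt{k}/9\ ^*$ & $\lceil 2\sqrt{k}\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Our Contributions.}
Let $k$ bound the number of tasks with the same value. First, we define a family of polynomial-time mechanisms that contains a deterministic group strategyproof mechanism with ratio at most $k+1$, and a lottery over such mechanisms with ratio at most $\lceil 2\sqrt k\rceil$. These guarantees hold for all capacities, even if agents can also understate them. For $k=1$, both mechanisms coincide with $\MG$.

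We then prove that the lottery is optimal up to a constant factor. Take $k$ tasks of equal value and a sufficiently large population of agents of capacity one, who may hide all their edges. Connect each task to a different, randomly chosen agent. Although no two agents compete, every group strategyproof mechanism allocates at most $9\sqrt{k}$ tasks in expectation. The proof only uses deviations in which one agent hides edges to help itself or another agent. Hence the bound also holds for mechanisms that are truthful and non-bossy in welfare. Table~\ref{tab} collects the bounds.

The proof shows that, of the $\ell!$ perfect matchings between $\ell$ tasks and a typical set of $\ell$ agents, at most $9.11^\ell$ are allocated in full when they are reported. We use Ramsey's theorem to make the mechanism depend only on the order of the agents, a device familiar from \cite{Yao}. We then extract from the mechanism a system of preferences over tasks, and count matchings by revealing their edges in a random order. This way of counting comes from Radhakrishnan's proof of Br\'egman's theorem \cite{Rad} and from the bound of Palmer and P\'alv\"olgyi \cite{PP} on the number of stable matchings, which improves on \cite{KOW}. Our preferences need not be transitive and may change as edges are revealed, so we prove the counting bound we need directly.

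\section{Preliminaries}

This section fixes the notation and collects three combinatorial tools.

\medskip\noindent
{\bf The Maximum Vertex-weighted $b$-Matching Problem.}
Let $A=\{a_1,\dots,a_n\}$ be the set of agents, $T$ the set of tasks, and $E\subseteq A\times T$ the set of edges. Agent $a_i$ has an integer capacity $b_i\ge1$, and task $t$ has a value $q_t>0$. We write $q(Y)=\sum_{t\in Y}q_t$ and $[\ell]=\{1,\dots,\ell\}$. A $b$-matching is a set $\mu\subseteq E$ with at most $b_i$ edges at each $a_i$ and at most one edge at each task. The utility $w_i(\mu)$ is the total value of the tasks that $\mu$ gives to $a_i$, and the welfare is $w(\mu)=\sum_i w_i(\mu)$. The MVbM problem asks for a $b$-matching of maximum welfare.

\medskip\noindent
{\bf The Combinatorial Tools.}
We use two classical theorems without proof.

\begin{fact}[Erd\H{o}s \cite{Erdos}]\label{f:erdos}
For all positive integers $\ell,h$ and every $\epsilon>0$, the following holds when $n$ is large enough. For every family of at least $\epsilon\binom n\ell$ subsets of size $\ell$ of an $n$-set, there are disjoint sets $N_1,\dots,N_\ell$ of size $h$ such that every set consisting of one element from each $N_r$ belongs to the family.
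\end{fact}

\begin{fact}[Product Ramsey Theorem \cite{GRS}]\label{f:ramsey}
For all positive integers $\ell,c$ there is an $h$ with the following property. Let $N_1,\dots,N_\ell$ have size $h$, and color with $c$ colors the tuples $(Q_1,\dots,Q_\ell)$ in which $Q_r\subseteq N_r$ and $|Q_r|=4$. Then there are sets $N'_r\subseteq N_r$ of size $8$ such that all tuples with $Q_r\subseteq N'_r$ for every $r$ have the same color.
\end{fact}

The third tool is an elementary inequality.

\begin{lemma}\label{l:tour}
Let $\to$ be a relation on a finite set $V$ such that $u\to v$ or $v\to u$ for all distinct $u,v$. Let $d(v)$ be the number of $u\ne v$ with $u\to v$. Then, for every $\theta\in(0,1)$,
\[
\sum_{v\in V}\theta(1-\theta)^{d(v)}\le1 .
\]
\end{lemma}

\begin{proof}
Select each element independently with probability $\theta$. The term of $v$ is the probability that $v$ is selected and no $u\neq v$ with $u\to v$ is. These events are pairwise disjoint.
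\end{proof}

\section{The Game-Theoretical Framework}\label{s:model}

We now specify what agents may report and what we require of a mechanism.

\medskip\noindent
{\bf The Strategy Space of the Agents.}
The sets $A$ and $T$ and the values are public. In the Edge Manipulation Setting (EMS), capacities are public too, and each agent reports a subset of its true neighbors. In the Edge and Capacity Manipulation Setting (ECMS), agent $a_i$ also reports a capacity in $[b_i]$. An agent may report the empty set, in which case we say that it \emph{withdraws}. The formal strategy sets of \cite{AZ} omit the empty report, although the equilibrium policies constructed there can be empty. Our upper bounds hold under either convention, while our lower bound uses withdrawals.

\medskip\noindent
{\bf The Mechanisms.}
A deterministic mechanism maps each profile of reports to a $b$-matching of the reported instance. It is \emph{group strategyproof} if, on every instance, no set of agents can misreport so that none of them loses and at least one of them gains. Some members of the set may keep their true reports. It is \emph{truthful} if this holds for sets of one agent. A randomized mechanism is \emph{universally group strategyproof} if it is a lottery, drawn independently of the reports, over deterministic group strategyproof mechanisms.

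For the lower bound, we only need the following property of a deterministic mechanism.
\begin{enumerate}
\item[(P)] If a single agent hides edges and its utility does not decrease, then no agent's utility increases.
\end{enumerate}
Group strategyproofness implies (P), by considering the coalition formed by the agent who hides and an agent who gains. Property (P) also holds for every truthful mechanism that is \emph{non-bossy in welfare}, meaning that a change of report that preserves the agent's own utility preserves all utilities.

\medskip\noindent
{\bf Approximation Ratio.}
We denote by $ar_k(\MM)$ the supremum of the ratio between the maximum welfare and the expected welfare of $\MM$ under truthful reports. The supremum ranges over all instances with at least one edge in which at most $k$ tasks have the same value. The number of agents is unrestricted.

\section{The Block Mechanisms}

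In this section, we prove the upper bounds. The idea is to let an agent see only one block of tasks of each value, and to discard the rest of a block as soon as it is used. Choosing among equally good bundles then has no effect on the other agents. Algorithm~\ref{alg} defines the resulting mechanism $\MM_g$ for every integer $g\ge1$.

\begin{algorithm}[ht]
\caption{The mechanism $\MM_g$}
\label{alg}
\begin{algorithmic}[1]
\STATE For each value $v$, split the tasks of value $v$ into $g$ possibly empty blocks of size at most $\lceil k/g\rceil$, independently of the reports. Declare all blocks open.
\STATE For each agent $a_i$ and value $v$, draw one block $B_{i,v}$ of value $v$, uniformly and independently.
\FOR{$i=1,\dots,n$}
\STATE Call a task \emph{available} if $a_i$ reports it and it lies in an open block of the form $B_{i,v}$.
\STATE Give $a_i$ available tasks in decreasing order of value, breaking ties by index, until its reported capacity is reached or none is left.
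\STATE Close every block from which $a_i$ received a task.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The mechanism $\MM_1$ is deterministic. When $k=1$, it lets the agents pick their best remaining tasks in turn, which is the outcome of $\MG$ \cite[Theorem~7]{AZ}.

\begin{thm}\label{t:gsp}
For every $g$, the mechanism $\MM_g$ is universally group strategyproof in both the EMS and the ECMS.
\end{thm}

\begin{proof}
Fix the draws, and suppose that a coalition misreports and none of its members loses. We show by induction on $i$ that $a_i$ gets the same utility and closes the same blocks in the truthful run and in the manipulated run.

By induction, the same blocks are open at the turn of $a_i$ in both runs. If $a_i$ is outside the coalition, it gets the same bundle. Otherwise, consider the bundles of at most $b_i$ tasks that are available to $a_i$ in the truthful run. Its truthful bundle has maximum value among them. Its manipulated bundle is one of them, and it has maximum value too, since $a_i$ does not lose. As values are positive, all bundles of maximum value have the same multiset of values. Finally, $a_i$ has access to only one block of each value, so this multiset determines the blocks it closes. Hence nobody gains.
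\end{proof}

\begin{thm}\label{t:upper}
We have $ar_k(\MM_g)\le g+\lceil k/g\rceil$. In particular, $ar_k(\MM_1)\le k+1$, and $ar_k(\MM_g)\le\lceil2\sqrt k\rceil$ for $g=\lfloor\lceil2\sqrt k\rceil/2\rfloor$.
\end{thm}

\begin{proof}
Let $\mu$ be the output, and let $O_i$ be the bundle of $a_i$ in a fixed optimal $b$-matching. Let $O_i'\subseteq O_i$ consist of the tasks whose block is open at the turn of $a_i$.

The sets $O_i\setminus O'_i$ are disjoint and lie in blocks that are closed at the end. A closed block contains at most $\lceil k/g\rceil$ tasks, all of the same value, and at least one of them is allocated. Thus
\[
\sum_i q(O_i\setminus O_i')\le\lceil k/g\rceil\, w(\mu).
\]
The set $O'_i$ depends only on the draws of earlier agents. Given these draws, each task of $O'_i$ is available to $a_i$ with probability $1/g$. The available tasks of $O'_i$ form a bundle of size at most $b_i$, so their value is at most $w_i(\mu)$. Hence $\EE[q(O_i')]\le g\,\EE[w_i(\mu)]$. Adding the two estimates proves the first claim.

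For the last claim, let $L=\lceil2\sqrt k\rceil$ and $g=\lfloor L/2\rfloor$. Then $g(L-g)=\lfloor L^2/4\rfloor\ge k$, so $\lceil k/g\rceil\le L-g$.
\end{proof}

\begin{example}
In \cite[Example~1]{AZ}, there are two tasks $t_1,t_2$ of equal value and three agents of capacity one. Agent $a_1$ is connected to both tasks, $a_2$ to $t_2$, and $a_3$ to $t_1$. Under $\MG$, the report of $a_1$ decides which of the other two agents is served. Under $\MM_1$, the two tasks form one block. Agent $a_1$ closes it whichever task it takes, so it can help another agent only by giving up its own task.
\end{example}

\section{The Structure of the Mechanisms on Tied Tasks}\label{s:structure}

In this section, we show that a deterministic mechanism with property (P) can rarely allocate a reported perfect matching in full. Throughout the section, \textbf{there are exactly $\ell$ tasks, and all values and capacities are equal to $1$}. An agent \emph{wins} if it is matched, and \emph{loses} otherwise. We denote by $W(E)$ the set of winners at the profile $E$. We will repeatedly use that $|W(E)|\le\ell$.

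\begin{lemma}\label{l:moves}
Every mechanism with property (P) satisfies the following.
\begin{enumerate}
\item[(D)] If $E'$ is obtained from $E$ by withdrawing some losers, then $W(E')\subseteq W(E)$.
\item[(U)] If $E'$ is obtained from $E$ by enlarging the reports of some winners, then $W(E)\subseteq W(E')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, it suffices to change one report. For (D), take $E$ as the true profile. A loser who withdraws keeps utility $0$, so nobody gains. For (U), take $E'$ as the true profile. The agent who hides edges to produce $E$ wins there, so its utility does not decrease, and again nobody gains.
\end{proof}

Next, we remove the dependence on the names of the agents. Let $G_1,\dots,G_\ell$ be disjoint \emph{groups} of four agents each, and consider the profiles in which all other agents withdraw. The \emph{configuration} of such a profile consists of $\ell$ lists. The $r$-th list contains the non-empty reports of the agents in $G_r$, in the order of their indices. We call the groups \emph{homogeneous} if the configuration determines which entries of the lists belong to winners. In that case, (D) and (U) apply directly to configurations, where a withdrawal deletes an entry.

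\begin{lemma}\label{l:hom}
For every $\ell$ there is an $h$ such that, for every deterministic mechanism and all disjoint sets $N_1,\dots,N_\ell$ of $h$ agents, there are homogeneous groups $G_r\subseteq N_r$.
\end{lemma}

\begin{proof}
Consider a tuple $(Q_1,\dots,Q_\ell)$ with $Q_r\subseteq N_r$ and $|Q_r|=4$, and label the $p$-th agent of $Q_r$ by $(r,p)$. Color the tuple with the function that maps the possibly empty reports of these $4\ell$ labels to the set of winning labels, when all other agents withdraw. The number of colors depends only on $\ell$. Take the sets $N'_r$ given by Fact~\ref{f:ramsey}, and let $G_r$ consist of the first four agents of $N'_r$.

Given a profile on these groups, complete the agents of $G_r$ with non-empty reports to a set $Q_r$ of size four, using agents of $N'_r\setminus G_r$. The non-empty reports then occupy the first positions of $Q_r$. Since all tuples obtained in this way have the same color, the configuration determines the winning entries.
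\end{proof}

Fix a mechanism with property (P) and homogeneous groups. Let $S\subseteq[\ell]\times T$ be a partial matching between groups and tasks. We denote by $\Gamma(S)$ the configuration with one agent in each group, where the agent of group $r$ reports $\{z\}$ if $(r,z)\in S$, and reports all of $T$ if $S$ does not cover $r$. We identify a bijection $\sigma:[\ell]\to T$ with its set of pairs, and define
\[
R=\{\sigma:\ \text{all $\ell$ agents win in }\Gamma(\sigma)\}.
\]
We call $S$ \emph{extendable} if it is contained in a member of $R$. By (U), all agents win in $\Gamma(S)$ whenever $S$ is extendable.

To bound $|R|$, we offer the mechanism two agents from the same group and observe which one it serves. Let $r$ be a group not covered by $S$, and let $z\ne y$ be tasks. We write $z\succ_{r,S}y$ if both of the following conditions hold.
\begin{itemize}
\item The sets $S\cup\{(r,z)\}$ and $S\cup\{(r,y)\}$ are extendable.
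\item Replace the agent of group $r$ in $\Gamma(S)$ by two agents who report $\{z\}$ and $\{y\}$. For at least one of the two orders of these agents, the one who reports $\{y\}$ loses and the other $\ell$ agents win.
\end{itemize}

\begin{lemma}\label{l:pref}
The relations $\succ_{r,S}$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $z\succ_{r,S}y$ and $S'\subseteq S$, then $z\succ_{r,S'}y$.
\item If $z\neq y$ and both $S\cup\{(r,z)\}$ and $S\cup\{(r,y)\}$ are extendable, then $z\succ_{r,S}y$ or $y\succ_{r,S}z$.
\item If $r\ne s$, then $z\succ_{r,\{(s,x)\}}y$ and $z\succ_{s,\{(r,y)\}}x$ cannot both hold.
\end{enumerate}
\end{lemma}

The proof of (ii) is a two-task version of the impossibility in \cite{BM}, carried out with hidden edges only.

\begin{proof}
(i) Subsets of extendable sets are extendable. In the configuration that witnesses $z\succ_{r,S}y$, enlarge to $T$ the reports of the groups covered by $S\setminus S'$. By (U), the $\ell$ winners still win, and hence the remaining agent still loses.

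(ii) Toward a contradiction, assume that neither relation holds. Keep all groups other than $r$ as in $\Gamma(S)$, and call the agents of group $r$, in order, $1,2,3,4$. Agents of this group that are not mentioned below withdraw.

Suppose first that one agent reports $\{z\}$ and another reports $\{y\}$. If the latter loses, withdrawing it gives $\Gamma(S\cup\{(r,z)\})$, where everybody wins. By (D), this yields $z\succ_{r,S}y$. The other case is symmetric, so both agents win, whatever their order.

Suppose next that three agents each report $\{z\}$ or $\{y\}$, and that both reports occur. One of the two agents with equal reports loses. Withdrawing it and applying (D), we see that the other two agents win.

For distinct agents $a,b,c$ of the group, let $\chi(a,b,c)$ be the set of $v\in\{z,y\}$ such that $c$ wins when $a,b,c$ report $\{z\},\{y\},\{v\}$, respectively. Note that $b$ wins when $v=z$ and $a$ wins when $v=y$. If $\chi(a,b,c)=\{z,y\}$, then by (U) all three agents win when $c$ reports $\{z,y\}$. This is impossible with two tasks, so $|\chi(a,b,c)|\le1$. Moreover, exactly one of the two agents with equal reports wins, which means that
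\begin{equation}\label{e:swap}
z\in\chi(a,b,c)\iff z\notin\chi(c,b,a),\qquad
y\in\chi(a,b,c)\iff y\notin\chi(a,c,b).
\end{equation}
Thus each of $z$ and $y$ occurs for exactly three of the six orderings of $\{a,b,c\}$, and so every value of $\chi$ is a singleton. By \eqref{e:swap}, this singleton changes under two transpositions that generate all permutations of the arguments. Together with homogeneity, this shows that $\chi(a,b,c)$ depends only on the parity of the number of inversions of $(a,b,c)$.

Finally, let agents $1,3$ report $\{z\}$ and agents $2,4$ report $\{y\}$. Write $\{a,c\}=\{1,3\}$ and $\{b,d\}=\{2,4\}$, where $c$ and $d$ lose. By (D), agent $c$ still loses when $d$ withdraws, so $\chi(a,b,c)=\{y\}$. Likewise, $\chi(a,b,d)=\{z\}$. However, the four possibilities for these two triples are
\[
(1,2,3),(1,2,4);\qquad (1,4,3),(1,4,2);\qquad (3,4,1),(3,4,2);\qquad (3,2,1),(3,2,4),
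\]
and in each case they have the same parity. This is a contradiction.

(iii) Assume that both relations hold. Let group $r$ consist of agents $a,a'$ reporting $\{z\},\{y\}$, in an order that witnesses the first relation. Let group $s$ consist of agents $b,b'$ reporting $\{z\},\{x\}$, in an order that witnesses the second. Every other group has one agent, who reports $T$, and we denote by $F$ the set of these $\ell-2$ agents. One of $a$ and $b$ loses, and by symmetry we may assume that $b$ does.

Withdrawing $b$ gives the witness of the first relation, whose winners are $F\cup\{a,b'\}$. By (D), these $\ell$ agents also win before the withdrawal, so $a'$ loses there.

Now start again from the initial configuration and withdraw $a'$ only. In the resulting configuration, $b$ still loses by (D). Withdrawing $b$ as well gives $\Gamma(\{(r,z),(s,x)\})$, in which everybody wins, because this set is extendable by the first relation. Hence, by (D), the agents of $F\cup\{a,b'\}$ win when only $a'$ is withdrawn. Enlarge the report of $a$ to $T$, and call the resulting configuration $\Gamma^*$. In $\Gamma^*$, group $s$ consists of $b$ and $b'$, and every other group has one agent reporting $T$. By (U), agent $b'$ and these $\ell-1$ agents win in $\Gamma^*$.

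On the other hand, $b$ and $a'$ win in the witness of the second relation, and enlarging the report of $a'$ to $T$ turns that witness into $\Gamma^*$. So $b$ wins in $\Gamma^*$ too. This gives $\ell+1$ winners, a contradiction.
\end{proof}

These three properties force $R$ to be small. Set
\[
\kappa=4e^{\pi^2/12}=9.104\ldots
\]

\begin{lemma}\label{l:count}
We have $|R|\le\kappa^\ell$.
\end{lemma}

\begin{proof}
We may assume that $R\ne\emptyset$. Draw $\tau_1,\dots,\tau_\ell$ independently and uniformly from $(0,1)$; they are distinct almost surely. For $\sigma\in R$, define
\[
S_r=\{(s,\sigma(s)):\tau_s<\tau_r\},\qquad
d_r(\sigma,\tau)=|\{z: z\succ_{r,S_r}\sigma(r)\}|,\qquad
\theta_r=\frac{\tau_r}{1+\tau_r}.
\]

First, fix $\tau$ and reveal the values of $\sigma$ in increasing order of $\tau_r$. Given $S_r$, the possible values of $\sigma(r)$ are the tasks $y$ for which $S_r\cup\{(r,y)\}$ is extendable. By Lemma~\ref{l:pref}(ii), we can apply Lemma~\ref{l:tour} to this set with the relation $\succ_{r,S_r}$. Hence the sum of $\theta_r(1-\theta_r)^{d_r}$ over the possible values of $\sigma(r)$ is at most $1$. Summing out the coordinates from the last revealed to the first, we obtain
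\[
\sum_{\sigma\in R}\ \prod_{r=1}^\ell\theta_r(1-\theta_r)^{d_r(\sigma,\tau)}\le1 .
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{e:entropy}
\ln|R|\le\frac1{|R|}\sum_{\sigma\in R}\sum_{r=1}^\ell
\Big(\ln\frac{1+\tau_r}{\tau_r}+d_r(\sigma,\tau)\ln(1+\tau_r)\Big).
\end{equation}

Second, fix $\sigma\in R$ and a task $z$, and let $V=\{r:\sigma(r)\ne z\}$. For distinct $r,s\in V$, write $s\to r$ if $z\succ_{r,\{(s,\sigma(s))\}}\sigma(r)$ \emph{fails}. By Lemma~\ref{l:pref}(iii), we have $s\to r$ or $r\to s$. Let $d(r)$ be the number of $s$ with $s\to r$. If $z\succ_{r,S_r}\sigma(r)$, then $r\in V$ and, by Lemma~\ref{l:pref}(i), no $s$ with $s\to r$ has $\tau_s<\tau_r$. Therefore, for every $u\in(0,1)$, Lemma~\ref{l:tour} gives
\[
\sum_{r=1}^\ell\Pr\big[z\succ_{r,S_r}\sigma(r)\mid\tau_r=u\big]\le\sum_{r\in V}(1-u)^{d(r)}\le\frac1u .
\]
Summing over the $\ell$ tasks, we get $\sum_r\EE[d_r(\sigma,\tau)\mid\tau_r=u]\le\ell/u$. Taking the expectation of \eqref{e:entropy} over $\tau$, we conclude that
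\[
\ln|R|\le\ell\int_0^1\Big(\ln\frac{1+u}{u}+\frac{\ln(1+u)}{u}\Big)\,du=\ell\Big(2\ln2+\frac{\pi^2}{12}\Big)=\ell\ln\kappa.\qedhere
\]
\end{proof}

We can now return to the whole population. For an injection $\varphi:T\to A$, let $E_\varphi$ be the profile in which agent $\varphi(t)$ reports $\{t\}$ for each $t\in T$ and all other agents have no edges.

\begin{thm}\label{t:full}
For every $\ell$ and $\epsilon>0$ there is an $n_1(\ell,\epsilon)$ with the following property. Consider a deterministic mechanism with property (P) for $\ell$ tasks of value $1$ and $n\ge n_1(\ell,\epsilon)$ agents of capacity $1$. For a uniformly random injection $\varphi$, the mechanism allocates all the tasks at $E_\varphi$ with probability at most $\kappa^\ell/\ell!+\epsilon$.
\end{thm}

\begin{proof}
For a set $Q$ of $\ell$ agents, let $f(Q)$ be the number of bijections $\varphi:T\to Q$ such that all tasks are allocated at $E_\varphi$. The probability in the statement is the average of $f(Q)/\ell!$. Suppose that it exceeds $\kappa^\ell/\ell!+\epsilon$. Since $f(Q)\le\ell!$, at least $\epsilon\binom n\ell$ sets $Q$ satisfy $f(Q)>\kappa^\ell$.

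Take $h$ from Lemma~\ref{l:hom}, and let $n_1$ be the threshold of Fact~\ref{f:erdos} for $\ell,h,\epsilon$. Applying Fact~\ref{f:erdos} and then Lemma~\ref{l:hom}, we find homogeneous groups such that $f(Q)>\kappa^\ell$ whenever $Q$ contains one agent from each group. For such a set, $f(Q)=|R|$. This contradicts Lemma~\ref{l:count}.
\end{proof}

\section{The Lower Bound on the Approximation Ratio}

In this section, we prove the main result by applying Theorem~\ref{t:full} to every set of about $8.5\sqrt k$ tasks.

\begin{thm}\label{t:lower}
For every $k$ there is an $n_0(k)$ with the following property. Consider $k$ tasks of value $1$ and $n\ge n_0(k)$ agents of capacity $1$, who may hide all their edges. For every lottery over deterministic mechanisms with property (P), there is an instance with maximum welfare $k$ on which the expected welfare is at most $9\sqrt k$. In particular, every universally group strategyproof mechanism $\MM$ has $ar_k(\MM)\ge\sqrt k/9$, in both the EMS and the ECMS.
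\end{thm}

\begin{proof}
If $k\le81$, then $k\le9\sqrt k$ and we can take $n_0(k)=k$. Let $k>81$, and set
\[
\ell=\lceil8.5\sqrt k\rceil,\qquad \epsilon=\frac1{k2^{k+1}},\qquad n_0(k)=n_1(\ell,\epsilon)+k .
\]
Note that $77\le\ell\le k$. Fix a deterministic mechanism with property (P). Draw an injection $\varphi:T\to A$ uniformly, and let $X$ be the number of tasks allocated at $E_\varphi$.

Let $Z\subseteq T$ have size $\ell$, and condition on the restriction of $\varphi$ to $T\setminus Z$. Keep the reports of the agents in $\varphi(T\setminus Z)$ fixed, and let the other agents report subsets of $Z$. Restricting the output to these other agents defines a mechanism with task set $Z$, and it inherits property (P). The restriction of $\varphi$ to $Z$ is a uniformly random injection into its set of agents, which has size at least $n_1(\ell,\epsilon)$. By Theorem~\ref{t:full}, all tasks of $Z$ are allocated with probability at most $\kappa^\ell/\ell!+\epsilon$.

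We take a union bound over $Z$. Using $\binom k\ell\le k^\ell/\ell!$, $\ell!\ge(\ell/e)^\ell$, $e^2\kappa<67.3$, and $\ell^2\ge72.25\,k$, we get
\[
\Pr[X\ge\ell]\le\binom k\ell\Big(\frac{\kappa^\ell}{\ell!}+\epsilon\Big)
\le\Big(\frac{e^2\kappa k}{\ell^2}\Big)^\ell+\frac1{2k}
\le0.932^\ell+\frac1{2k}.
\]
Moreover, $k\cdot0.932^\ell\le\ell^2\cdot0.932^\ell/72.25<1/2$, because the middle expression is below $0.37$ at $\ell=77$ and decreases afterwards. Therefore
\[
\EE[X]\le(\ell-1)+k\Pr[X\ge\ell]\le8.5\sqrt k+1\le9\sqrt k .
\]

Neither $n_0(k)$ nor the distribution of $\varphi$ depends on the mechanism. The same bound thus holds for a lottery, and so the lottery has expected welfare at most $9\sqrt k$ on some $E_\varphi$. Every $E_\varphi$ has maximum welfare $k$. Finally, a group strategyproof mechanism for the ECMS also has property (P) on instances with unit capacities.
\end{proof}

By Theorems~\ref{t:gsp}, \ref{t:upper}, and~\ref{t:lower}, the best ratio of a universally group strategyproof mechanism is $\Theta(\sqrt k)$. The instances of Theorem~\ref{t:lower} are unweighted bipartite matching problems, that is, house allocation problems with dichotomous preferences. For large populations, the theorem therefore strengthens the impossibility of \cite{BM} from exact efficiency to every constant approximation.

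\section{The Weaker Notions of Group Strategyproofness}

We close by noting that the cost of ties disappears under two relaxations. The first is the weak notion, in which every member of a coalition must gain. Here $\MG$ suffices, even with ties: the agents pick their best remaining tasks in turn, so the first member of a coalition cannot gain.

The second relaxation is \emph{group strategyproofness in expectation}: no coalition can misreport so that no member's expected utility decreases and some member's expected utility increases. For equal values and unit capacities, the egalitarian rule of \cite{BM} has this property and is efficient. In general, a small probability of discarding each task is enough to break the ties.

\begin{thm}
For every $\epsilon>0$, there is a mechanism that is group strategyproof in expectation in both the EMS and the ECMS, and whose ratio is at most $2+\epsilon$ for all $k$.
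\end{thm}

\begin{proof}
Independently of the reports, choose numbers $p_t\in[\frac{2}{2+\epsilon},1]$ such that the products $p_tq_t$ are distinct. Run $\MM_1$ with these products as values. Then deliver each allocated task $t$ with probability $p_t$, and discard it otherwise. Under every profile of reports, an agent's expected utility equals its utility for the modified values, so Theorem~\ref{t:gsp} gives the incentive property. The modified optimum is at least $\frac2{2+\epsilon}$ times the original one, and Theorem~\ref{t:upper} with $k=1$ gives at least half of it.
\end{proof}

\section{Conclusion and Future Work}

We have measured the cost of ties for group strategyproof MVbM mechanisms when agents may withdraw. If at most $k$ tasks share a value and the population is unrestricted, the best lottery over group strategyproof mechanisms has ratio $\Theta(\sqrt k)$. The assumption of distinct values in \cite{AZ} therefore cannot be removed at a constant cost by any deterministic mechanism.

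Three questions remain open. First, we do not determine the best deterministic ratio, which we only place between $\sqrt k/9$ and $k+1$. Second, only $k$ agents have an edge in our hard instances, but the population from which they are drawn comes from Ramsey's theorem and is very large. Some assumption on $n$ is necessary, since serving one uniformly random agent gives ratio at most $n$, and it would be interesting to know whether $n=O(k)$ suffices. Third, our lower bound relies on withdrawals through property (D), and we do not know whether it persists when every agent with an edge must report at least one.

\end{document}
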